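\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic,cite}
\usepackage[T1]{fontenc}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\algorithmicrequire}{\textbf{Initialize}}

\title{Policy Evaluation at the Cost of Least Squares\\ in Distributed Reinforcement Learning over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that policy evaluation with linear features can be done in time nearly linear in the size of the data. Given $m$ transitions from complete episodes and $d$ features, we compute the least-squares temporal difference (LSTD) solution to high accuracy in $\tO(md+d^\omega)$ operations, or in $\tO(N+d^3)$ operations for sparse data of size $N$. The bounds do \emph{not} depend on the discount factor, the mixing time or the conditioning of the features, and the first is the cost of the fastest solvers for ordinary least squares. The key is to view the nonsymmetric part of the LSTD matrix as the area of a polygon, and to split this area into levels whose norms double while their costs halve. Over a directed network the work is shared among the nodes with linear speedup. We also give a \emph{fully asynchronous} variant. After a set-up whose extra cost is polynomial in $d$, it needs no stepsize, tolerates arbitrary delays, and halves the error in every round trip of the network.
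\end{abstract}

\section{Introduction}

Policy evaluation is the basic subroutine of reinforcement learning (RL). In distributed RL (DisRL), the data are spread over the nodes of a network, either because the nodes collect experience in parallel or because they are agents with private rewards \cite{wai,cassano,sha}. With $d$ linear features and $m$ transitions, the usual goal is to minimize the empirical mean squared projected Bellman error (MSPBE) \cite{sutton09}. Its minimizer solves a nonsymmetric $d\times d$ system $A\theta=b$.

There are two classical ways to approach this system. LSTD \cite{bradtke,boyan} forms $A$ and solves it. This is insensitive to conditioning, but costs $O(d^2)$ per transition. Fast matrix multiplication gives $O(d^{\omega-1})$, and the known rectangular algorithms bring the exponent down to one only as $\log m/\log d\to\infty$ \cite{lotti}. Temporal difference (TD) learning \cite{sutton88} costs $O(d)$ per transition, but slows down when the features are ill-conditioned or the discount factor $\gamma$ is close to one. Many works have tried to obtain the solution of LSTD at the price of TD, through coordinate updates \cite{geramifard}, random projections \cite{ghavamzadeh,pan} or stochastic approximation \cite{prashanth}. They either change the solution or keep a dependence on conditioning.

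Variance reduction gives exact linear convergence with $O(d)$ work per update \cite{du}. The sharpest such bound that we know, for features of norm at most one, is $O((m+1/\lambda_A)\log(1/\epsilon))$ updates \cite{mustafin}. Here $\lambda_A$ can be as small as $1-\gamma$ times the least eigenvalue of the feature covariance. Synchronous network versions appear in \cite{wai,cassano}. Our starting point is the APP-SAG method of Sha, Zhang, You, Zhang and Ba\c{s}ar \cite{sha}, which converges linearly over directed networks although no node waits for another. Its guaranteed rate deteriorates polynomially with the conditioning, and exponentially with the diameter and the delay bound. Its linear speedup is shown only in experiments.

For $\gamma=0$ the problem is least-squares regression, where sketching has removed this dilemma. A random sketch gives a preconditioner, and $\tO(md+d^\omega)$ operations suffice whatever the conditioning \cite{rokhlin,clarkson,nelson,mcohen}. The argument does not extend to $\gamma$ near one. The error of a sketch is proportional to the covariance, whereas $A$ can be smaller by a factor $1-\gamma$. The symmetric part of $A$ is essentially a Dirichlet form \cite{ollivier,liu} and can be sketched by itself, but the skew-symmetric part can exceed it by a factor of order $(1-\gamma)^{-1/2}$. For tabular features this obstacle is overcome by directed Laplacian solvers \cite{directed}, which rely on $A$ being the matrix of a graph. To our knowledge, no nearly linear bound free of both the discount factor and the conditioning was known for general features.

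In this work, we prove such a bound. The feature vectors along a trajectory are the vertices of a polygon, and the skew-symmetric part of $A$ is its signed area. Deleting every other vertex cuts off a layer of triangles. The $j$-th layer is at most $2^j$ times as large as the symmetric part, but it involves only a fraction $2^{-j}$ of the data. We can therefore afford to visit it $2^j$ times as often.

Several of our tools are borrowed. The dyadic exhaustion of an area by triangles is classical, and L\'evy used it to construct the stochastic area \cite{levy}. Measuring a nonsymmetric error against the symmetric part comes from \cite{directed}. Our iteration combines reflected gradient steps \cite{malitsky} with the block averages and mixed proximal terms of Zhang and Jaillet \cite{jaillet}; see \cite{kovalev} for a related sliding scheme with a constant number of levels. The asynchronous variant is an incremental Newton-type method \cite{rodomanov}, run on a pair of spanning trees as in \cite{pu,tyurin}. Our contributions are as follows.
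\begin{enumerate}[(a)]
\item We split the LSTD matrix into logarithmically many levels, in each of which norm times cost is proportional to the size of the data.
\item We compute the LSTD solution in nearly linear time, with linear speedup over directed networks. The result extends to an arbitrary single trajectory, to eligibility traces, and to the projected Bellman equation of a known Markov chain.
\item We give a fully asynchronous method whose error contracts by $1/2$ per round trip on every strongly connected network.
\end{enumerate}

Section \ref{sec2} formulates the problem. Section \ref{sec3} gives the algorithms and the main theorems. Section \ref{sec4} analyzes the polygon coarsening, Section \ref{sec5} contains the extensions, and Section \ref{sec6} concludes. The main theorems are proved in the appendices.

We use the following notation. (1) $\|x\|_U=(x^\T Ux)^{1/2}$. For $U\succ0$ and a matrix $B$, we write $|B|_U=\|U^{-1/2}BU^{-1/2}\|_2$. This is the least $L$ with $|y^\T Bx|\le L\|x\|_U\|y\|_U$ for all $x,y$. (2) $x\wedge y=\frac12(yx^\T-xy^\T)$, which is bilinear and antisymmetric in $(x,y)$. (3) $\omega\in(2,3]$ is any exponent such that $d\times d$ matrices can be multiplied and inverted in $O(d^\omega)$ operations. Arithmetic is exact. (4) $\tO$ hides polylogarithmic factors in $d$, $1/\epsilon$ and $1/\delta$, where $\epsilon$ is the accuracy and $\delta$ the failure probability.

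\section{Problem formulation}\label{sec2}

\subsection{DisRL over networks}

The network is a digraph $\mathcal G$ on the nodes $1,\dots,n$, with diameter $D$. The case $n=1$ is a single machine. We fix a root, a tree of shortest paths from the root, and a tree of shortest paths to it. Parents and children refer to the second tree. A \emph{sweep} broadcasts a message along the first tree and sums the replies along the second.

A fixed policy is run in a Markov decision process with discount factor $\gamma\in[0,1]$, and its value function is approximated by $\phi(\cdot)^\T\theta$ with $\theta\in\mathbb R^d$. A \emph{trajectory} consists of feature vectors $\phi_0,\dots,\phi_\ell\in\mathbb R^d$ and rewards $r_0,\dots,r_{\ell-1}$, where $\ell\ge1$. It is \emph{complete} if $\phi_\ell=0$, the usual convention for a terminal state, and \emph{truncated} otherwise. We make no probabilistic assumption on these vectors.

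\subsection{Policy evaluation over networks}

Node $i$ holds some trajectories. Summing over its transitions, let
$$
A_i=\sum_t\phi_t(\phi_t-\gamma\phi_{t+1})^\T,\qquad b_i=\sum_t r_t\phi_t,\qquad C_i=\sum_t\phi_t\phi_t^\T .
$$
Omitting the index $i$ denotes the sum over all nodes, and $m$ is the total number of transitions. Up to a scale factor, the empirical MSPBE and its minimizer are
\begin{equation}\label{mspbe}
J(\theta)=\tfrac12\|A\theta-b\|_{C^{-1}}^2,\qquad \theta^*=A^{-1}b .
\end{equation}
In parallel RL, the nodes hold different trajectories. In collaborative multi-agent RL, they hold the same trajectory with different rewards. Both are covered by \eqref{mspbe}, which is the objective of \cite{sha} without its Euclidean penalty. The ridge system $(A+\rho I)\theta=b$ is also covered: add, for each coordinate vector $e$, a complete one-step trajectory with feature $\sqrt\rho\,e$ and reward zero.

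\subsection{Polygon reformulation}

A \emph{polygon} is a sequence $\cP=(p_0,\dots,p_M)$ in $\mathbb R^d$ with $p_M=p_0$. Its edges are the vectors $p_{k+1}-p_k$, and its inner vertices are $p_1,\dots,p_{M-1}$. Its \emph{energy} and \emph{area} are the matrices
$$
Q(\cP)=\sum_{k<M}(p_{k+1}-p_k)(p_{k+1}-p_k)^\T,\qquad K(\cP)=\sum_{k<M}p_k\wedge p_{k+1}.
$$
Let $\cP_i$ be the polygon that starts at $0$ and runs through the trajectories of node $i$, returning to $0$ after each one. Let $E_i$ be the sum of $\phi_\ell\phi_\ell^\T$ over the last vectors of these trajectories, and put
$$
U_i=(1-\gamma)C_i+\tfrac\gamma2Q(\cP_i).
$$

\begin{lemma}\label{lem-id}
We have $A_i=U_i-\gamma E_i+\gamma K(\cP_i)$. Moreover, $\gamma E_i\preceq2U_i$ and $C\preceq2m^2U$.
\end{lemma}
\begin{proof}
Since $p_M=p_0$, the matrix $\sum_{k<M}p_k(p_k-p_{k+1})^\T$ has symmetric part $\frac12Q(\cP)$ and skew-symmetric part $K(\cP)$. For $\cP=\cP_i$, this matrix equals $\sum_t\phi_t(\phi_t-\phi_{t+1})^\T+E_i$, which gives the identity. Each $-\phi_\ell$ is an edge, so $E_i\preceq Q(\cP_i)$. Each $\phi_t$ with $t<\ell$ is a sum of at most $m$ edges, so $C\preceq m^2\sum_iQ(\cP_i)$ by Cauchy--Schwarz. Hence $U\succeq(1-\gamma+\frac{\gamma}{2m^2})C\succeq\frac1{2m^2}C$.
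\end{proof}

We allow two storage formats. In \emph{sparse} storage, the size of a vector is one plus its number of nonzeros, and $s\in[1,d]$ bounds the number of nonzeros of each feature vector. In \emph{dense} storage, every vector has size $d$, and $s=d$. The size of a polygon is the total size of its inner vertices. Let $N_i$ be the size of $\cP_i$, let $N=\sum_iN_i$, and let $\bar N=\max_iN_i$. Thus $N$ is proportional to the size of the input, and $N=O(md)$. Finally, put
$$
\sM=d^\omega\ \text{ (dense storage)},\qquad \sM=d^\omega+sd^2\ \text{ (sparse storage)}.
$$

\section{The algorithms and linear convergence}\label{sec3}

\subsection{The multi-timescale LSTD}

We first coarsen the polygons. Let $\cP_i^0=\cP_i$. To obtain $\cP_i^{j+1}$ from $\cP_i^j$, delete either all inner vertices of odd index or all those of even index, whichever have the larger total size. A deleted vertex $p$ with neighbors $p^-$ and $p^+$ defines a \emph{triangle} $(a,c)=(p-p^-,\,p^+-p)$. Let $\cT_i^j$ be the list of these triangles, and let $K_i^j=\sum_{(a,c)\in\cT_i^j}a\wedge c$.

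For a depth $h\ge1$, define
\begin{equation}\label{levels}
G_i=\gamma K(\cP_i^h),\qquad B^0=U-\gamma E+\gamma K^0,\qquad B^j=\gamma K^j\quad(1\le j<h).
\end{equation}
Superscripts are indices throughout. Section \ref{sec4} shows that $A=G+\sum_{j<h}B^j$. Only the coarse part $G$ is formed as a matrix. A product $B^jx$ is computed in one sweep, in which each node reads only its data of level $j$.

Algorithm \ref{alg1} treats $G$ implicitly. Like a stochastic average gradient method, it stores one vector $y_j$ for each remaining term. Here the terms are the levels, and $y_j$ is refreshed once in every $2^{h-j}$ steps. The constant $\beta$ is defined in Assumption \ref{as2} below, and it equals one for complete trajectories.

\begin{algorithm}[t]
\caption{Multi-timescale LSTD, as run by the root}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE Let $h\ge1$ be least with $2^h\ge\min\{s,\bar N/d^2\}$. Collect $b$, $G$ and a sketch $P$ of $U$ (Lemma \ref{lem-ose}). Set $\Gamma=2$, $L_j=\Gamma2^j$, $R=\lceil8\Gamma h/\beta\rceil$ and $\theta=0$. Invert $H=G+2\sum_{j<h}L_jP$.
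\FOR{each of $\lceil\log_2(2/\epsilon)\rceil$ stages}
\STATE $u_j\leftarrow\theta$ and $y_j\leftarrow2L_jP\theta-B^j\theta$ for $0\le j<h$.
\FOR{$k=1,\dots,R2^h$}
\STATE $z^k\leftarrow H^{-1}\big(b+\sum_{j<h}y_j\big)$.
\FOR{each $j<h$ such that $2^{h-j}$ divides $k$}
\STATE $v\leftarrow$ the average of the last $2^{h-j}$ vectors $z$.
\STATE $y_j\leftarrow2L_jPv-B^j(2v-u_j)$, then $u_j\leftarrow v$.
\ENDFOR
\ENDFOR
\STATE $\theta\leftarrow$ the average of $z^1,\dots,z^{R2^h}$.
\ENDFOR
\STATE Broadcast $\theta$.
\end{algorithmic}
\end{algorithm}

\subsection{The fully asynchronous LSTD}

In Algorithm \ref{alg1}, the root waits for each sweep. A more expensive set-up removes all later waiting. Let $h\ge1$ now be least with $2^h\ge s$. Lemma \ref{lem-fac} below writes $A_i=G_i+X_i^\T Y_i$. Node $i$ draws a CountSketch matrix $\Pi_i$ \cite{clarkson} with
\begin{equation}\label{q}
q=\big\lceil288\,s^2d^2/(\beta\delta)^2\big\rceil
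\end{equation}
rows. That is, each column independently has one nonzero entry, which is a uniform sign in a uniform row. The node then forms the surrogate
\begin{equation}\label{surrogate}
\tA_i=G_i+(\Pi_iX_i)^\T(\Pi_iY_i).
\end{equation}
Algorithm \ref{alg2} corrects the error of the surrogates with TD errors, which may be arbitrarily stale. Messages may be delayed, lost, repeated or reordered.

\begin{algorithm}[t]
\caption{Fully asynchronous LSTD, as run by node $i$}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE Sum $\tA_i$ and $b_i$ toward the root, which inverts $\tA$. For each child $j$, let $y_j$ be the sum of the vectors $b_l$ over its subtree. Set $\theta_i=0$, with stamp $0$.
\LOOP
\STATE While idle, keep as $\theta_i$ the estimate with the largest stamp seen so far. For each child $j$, keep the $y_j$ with the largest sequence number.
\STATE At any time, start an update and compute
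$$y_i\leftarrow\tA_i\theta_i+\sum_t\big(r_t+\gamma\phi_{t+1}^\T\theta_i-\phi_t^\T\theta_i\big)\phi_t+\sum_{\text{children }j}y_j .$$
\STATE If $i$ is the root, set $\theta_i\leftarrow\tA^{-1}y_i$ and increase its stamp by one.
\STATE Send the stamped $\theta_i$ and the numbered $y_i$ to all out-neighbors.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Let $\theta^k$ be the estimate with stamp $k$. For $k\ge1$, it depends on one contribution of each node $i$, evaluated at some $\theta^{\tau_i(k)}$ with $\tau_i(k)<k$. Put $k_0=0$ and $k_{e+1}=\min\{k\ge1:\tau_i(k)\ge k_e\text{ for all }i\}$. We say that the $e$-th \emph{round trip} ends at $k_e$.

\subsection{Linear convergence}

\begin{assum}\label{as1}
\begin{enumerate}[(a)]
\item $\mathcal G$ is strongly connected.
\item In every time interval of length $T$ after the set-up, each node starts and finishes an update whose result reaches its out-neighbors within the interval.
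\end{enumerate}
\end{assum}

\begin{assum}\label{as2}
\begin{enumerate}[(a)]
\item $C$ is positive definite.
\item $\gamma E\preceq(1-\beta)U$ for a known $\beta\in(0,1]$.
\end{enumerate}
\end{assum}

Assumption \ref{as1}(b) serves only to convert round trips into time, and no node needs to know $T$. Assumption \ref{as2}(b) holds with $\beta=1$ for \emph{all} complete trajectories, because then $E=0$. It holds with $\beta=1/2$ when the endpoints of the truncated trajectories are a small part of the data, for example when $2E\preceq(1-\gamma)C$. Corollary \ref{cor1} dispenses with it when few trajectories are truncated. By Lemma \ref{lem-id}, Assumption \ref{as2} gives $U\succ0$ and
\begin{equation}\label{coercive}
x^\T Ax\ge\beta\|x\|_U^2\quad\text{for all }x,
\end{equation}
so $\theta^*$ is well defined. We call $\theta$ \emph{$\epsilon$-accurate} if $\|\theta-\theta^*\|_U\le\epsilon\|\theta^*\|_U$.

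\begin{theorem}\label{thm1}
Let Assumptions \ref{as1}(a) and \ref{as2} hold, and let $\epsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm \ref{alg1} returns an $\epsilon$-accurate vector. Apart from summing and forwarding messages, each node performs
$$
O\Big(\beta^{-1}(\bar N+d^2)\log^2(2d)\log\frac1\epsilon+(\bar N+\sM)\log\frac d\delta\Big)
$$
operations. There are $O(\beta^{-1}h2^h\log(1/\epsilon))$ sweeps, and each link carries $\tO(d^2/\beta)$ numbers in total.

In particular, for complete trajectories and every $\gamma\in[0,1]$, one machine computes the LSTD solution in $\tO(md+d^\omega)$ operations with dense storage, and in $\tO(N+d^3)$ operations with sparse storage.
\end{theorem}

\begin{theorem}\label{thm2}
Let Assumptions \ref{as1}(a) and \ref{as2} hold. In Algorithm \ref{alg2}, apart from summing and forwarding messages, node $i$ spends $O(N_i+s^2d^4/(\beta\delta)^2)$ operations on the set-up and $O(N_i+d^2)$ on each update. It sends one $d\times d$ matrix, and afterwards only messages of $O(d)$ numbers. With probability at least $1-\delta$, the following holds for all schedules simultaneously:
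$$
\|\theta^k-\theta^*\|_U\le2^{-e}\|\theta^*\|_U\quad\text{whenever }k\ge k_e .
$$
If Assumption \ref{as1}(b) also holds, then at time $t$ after the set-up every node has
$$
\|\theta_i-\theta^*\|_U\le4\cdot2^{-t/((2D+1)T)}\,\|\theta^*\|_U .
$$
\end{theorem}

\begin{remark}
The choice of norm hides no condition number: an $\epsilon$-accurate $\theta$ satisfies $J(\theta)\le(2m\epsilon/\beta)^2J(0)$. To see this, let $x=\theta-\theta^*$. An orthogonal projection does not increase the norm, and $\phi_t-\gamma\phi_{t+1}=(1-\gamma)\phi_t+\gamma(\phi_t-\phi_{t+1})$. By convexity,
$$2J(\theta)\le\sum_t\big((\phi_t-\gamma\phi_{t+1})^\T x\big)^2\le2\|x\|_U^2 .$$
Also, \eqref{coercive} and Lemma \ref{lem-id} give $\beta\|\theta^*\|_U^2\le b^\T\theta^*\le\sqrt{2J(0)}\,\|\theta^*\|_C\le2m\sqrt{J(0)}\,\|\theta^*\|_U$.
\end{remark}

Every algorithm must read the data, and $\gamma=0$ is least-squares regression. Hence the dense bound cannot be improved by more than logarithmic factors without a faster least-squares solver. For evenly divided data, $\bar N=O(N/n)$, so the work per node falls linearly in $n$ as long as $N/n\ge\sM$. If complete episodes arrive online, one can solve again whenever $N$ doubles. Once $N\ge\sM$, the amortized cost per transition is that of a TD update, up to logarithmic factors.

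Theorem \ref{thm2} needs $O(D\log(1/\epsilon))$ intervals of length $T$, in contrast to the exponential dependence on the diameter in the guarantee of \cite{sha}. An update here is a pass over the local data, rather than one sample. Unlike APP-SAG, our methods also use a root and store $d\times d$ matrices.

\section{The polygon coarsening approach}\label{sec4}

\subsection{Norms double and costs halve}

We use one elementary inequality. For any list of pairs $(a,c)$, with $V=\frac12\sum(aa^\T+cc^\T)$, Cauchy--Schwarz gives
\begin{equation}\label{wedge}
\Big|y^\T\Big(\sum a\wedge c\Big)x\Big|=\frac12\Big|\sum\big[(c^\T y)(a^\T x)-(a^\T y)(c^\T x)\big]\Big|\le\|x\|_V\|y\|_V .
\end{equation}

\begin{lemma}\label{lem-coarse}
The following hold for every node $i$ and level $j\ge0$.
\begin{enumerate}[(a)]
\item $K(\cP_i^j)=K(\cP_i^{j+1})+K_i^j$. Hence $A=G+\sum_{j<h}B^j$.
\item $\cP_i^j$ has size at most $2^{-j}N_i$. Hence $\cT_i^j$ can be formed in $O(2^{-j}N_i+1)$ operations, and a product $K_i^jx$ costs $O(2^{-j}N_i+d)$.
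\item $\frac\gamma2\sum_{(a,c)\in\cT_i^j}(aa^\T+cc^\T)\preceq2^jU_i$. Hence $|\gamma K^j|_U\le2^j$ if $U\succ0$.
\end{enumerate}
\end{lemma}
\begin{proof}
No two deleted vertices are adjacent. So the triangles of one level use disjoint pairs of edges, and the coarsening replaces each pair $a,c$ by the single edge $a+c$.

(a) By bilinearity and $p\wedge p=0$,
$$p^-\wedge p+p\wedge p^+-p^-\wedge p^+=(p-p^-)\wedge(p^+-p).$$
Sum this over the deleted vertices. The second claim follows from Lemma \ref{lem-id} and \eqref{levels}.

(b) Each step deletes at least half of the size. Each vertex belongs to at most two triangles, and the two end vertices are zero.

(c) Since $(a+c)(a+c)^\T\preceq2(aa^\T+cc^\T)$, we have $Q(\cP_i^{j+1})\preceq2Q(\cP_i^j)$. The left side of (c) is therefore at most $\frac\gamma2Q(\cP_i^j)\preceq2^j\frac\gamma2Q(\cP_i)\preceq2^jU_i$. Now apply \eqref{wedge} to the level-$j$ triangles of all nodes.
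\end{proof}

\subsection{A balanced factorization}

In the defining sum for $A_i$, the left factors have Gram matrix $C_i$, which can be far larger than $U_i$. This is why a direct sketch fails. Once the coarse part is removed, both factors can be made comparable to $U_i$.

\begin{lemma}\label{lem-fac}
For $h\ge1$, node $i$ can form in $O(N_i)$ operations two matrices $X_i,Y_i$ such that $A_i=G_i+X_i^\T Y_i$, $X_i^\T X_i\preceq2^{h+1}U_i$ and $Y_i^\T Y_i\preceq2^{h+1}U_i$.
\end{lemma}
\begin{proof}
We write $A_i-G_i=U_i-\gamma E_i+\gamma\sum_{j<h}K_i^j$ as a sum of terms $xy^\T$. Each pair $(x,y)$ gives one row of $X_i$ and one row of $Y_i$.

A term $ww^\T$ of $U_i$ gives $(w,w)$. A term of $-\gamma E_i$ gives $\sqrt\gamma\,(\phi_\ell,-\phi_\ell)$. A triangle $(a,c)$ gives $\sqrt{\gamma/2}\,(c,a)$ and $\sqrt{\gamma/2}\,(a,-c)$. By Lemmas \ref{lem-id} and \ref{lem-coarse}(c), each Gram matrix is at most $(1+2+\sum_{j<h}2^j)U_i\preceq2^{h+1}U_i$. The cost is a geometric sum, by Lemma \ref{lem-coarse}(b).
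\end{proof}

\section{Extensions}\label{sec5}

We state the extensions for one machine. They use the analysis of Algorithm \ref{alg1} in Appendix \ref{appA}.

\subsection{Arbitrary truncated trajectories}

\begin{corollary}\label{cor1}
Let $C\succ0$, let $A$ be nonsingular, and let $\nu\le d$ trajectories be truncated. Given $\chi\ge\|U^{1/2}A^{-1}U^{1/2}\|_2$, an $\epsilon$-accurate vector can be computed with probability at least $1-\delta$ in
$\tO\big((\nu+1)(N+d^2)\log(2+\chi)+\sM\big)$ operations.
\end{corollary}

For a single trajectory, and so for the multi-agent setting after the $b_i$ are summed, conditioning thus enters only through a logarithm.

\begin{proof}
Let $A^\circ=A+\gamma E$, whose symmetric part is $U$. Run Algorithm \ref{alg1} on $A^\circ$, that is, with $E$ dropped from $B^0$. Use $\beta=1$ and accuracy $\epsilon'=\epsilon/(4+8\chi)$. For a fixed successful sketch $P$, its output is a linear function $S$ of the right-hand side. Choose coordinates with $U=I$. Then $Z=I-SA^\circ$ satisfies $\|Z\|_2\le\epsilon'$.

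Write $\gamma E=FF^\T$, where $F$ has $\nu$ columns. Compute $Sb$ and $SF$ in $\nu+1$ runs, and solve $(I-SFF^\T)\theta=Sb$ in $O(d^\omega)$ operations. Since $I-SFF^\T=Z+SA$, this system says $(Z+SA)(\theta-\theta^*)=-Z\theta^*$.

Now $SA=(I-Z)(A^\circ)^{-1}A$, and $\|A^{-1}A^\circ\|_2=\|I+\gamma A^{-1}E\|_2\le1+2\chi$ by Lemma \ref{lem-id}. The least singular value of $Z+SA$ is therefore at least $\frac{1-\epsilon'}{1+2\chi}-\epsilon'\ge\frac1{2+4\chi}$. Hence $\|\theta-\theta^*\|_2\le\frac\epsilon2\|\theta^*\|_2$.
\end{proof}

\subsection{Eligibility traces}

For $\lambda\in[0,1]$, LSTD($\lambda$) \cite{boyan} uses the traces $\psi_t=\phi_t+\gamma\lambda\psi_{t-1}$, with $\psi_{-1}=0$. It solves $A\theta=b$ for $A=\sum_t\psi_t(\phi_t-\gamma\phi_{t+1})^\T$ and $b=\sum_tr_t\psi_t$.

\begin{corollary}
For complete trajectories with $C\succ0$, the bound $\tO(md+d^\omega)$ holds for LSTD($\lambda$), with accuracy measured in $U=(A+A^\T)/2$.
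\end{corollary}
\begin{proof}
Substitute $\phi_t=\psi_t-\gamma\lambda\psi_{t-1}$. One trajectory then contributes
$$
\sum_{t<\ell}\alpha_t\psi_t\psi_t^\T-\sum_{t<\ell-1}\big(\gamma\psi_t\psi_{t+1}^\T+\gamma\lambda\psi_{t+1}\psi_t^\T\big),
$$
where $\alpha_{\ell-1}=1$ and $\alpha_t=1+\gamma^2\lambda$ otherwise. Put $\gamma'=\gamma(1-\lambda)$, $g=\gamma(1+\lambda)/2$ and $\cP=(0,\psi_0,\dots,\psi_{\ell-1},0)$. The skew-symmetric part is $\gamma'K(\cP)$. The symmetric part is
$$g\sum_{t<\ell-1}(\psi_{t+1}-\psi_t)(\psi_{t+1}-\psi_t)^\T+\sum_{t<\ell}\alpha_t'\psi_t\psi_t^\T .$$
For $\ell\ge2$ we have $\alpha'_0\ge g$, $\alpha'_{\ell-1}=1-g\ge\gamma'/2$, and $\alpha'_t=(1-\gamma)(1-\gamma\lambda)\ge0$ otherwise. For $\ell=1$ we have $\alpha'_0=1\ge\gamma'$.

Since $g\ge\gamma'/2$, the symmetric part dominates $\frac{\gamma'}2Q(\cP)$. Thus $U$ is an explicit sum of $O(m)$ squares that dominates $\gamma'/2$ times the energy. It is positive definite, because $x^\T Ux=0$ forces every $\psi_t^\T x$, and hence every $\phi_t^\T x$, to vanish. These are the only properties of $U$ used in Lemma \ref{lem-coarse} and Appendix \ref{appA}. Both therefore apply, with $E=0$ and with $\gamma'$ in place of $\gamma$.
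\end{proof}

\subsection{A known Markov chain}

Suppose that a chain with $m$ possible transitions $(u,v)$ is given by its stationary flow, scaled to integers $w_{uv}\in[1,W]$. At each state, the inflow equals the outflow. The projected Bellman equation then has the matrix $A=\sum w_{uv}\phi_u(\phi_u-\gamma\phi_v)^\T$. A trajectory realizing this flow could have length of order $mW$, so Theorem \ref{thm1} does not apply directly.

\begin{theorem}\label{thm3}
Let $U=(A+A^\T)/2$ be positive definite. For every $b$, an $\epsilon$-accurate solution of $A\theta=b$ can be computed with probability at least $1-\delta$ in $\tO(ms+\sM)\cdot\mathrm{polylog}(2mW)$ operations.
\end{theorem}
\begin{proof}
Flow balance gives $A=U+\gamma K$ and $U=(1-\gamma)\sum w_{uv}\phi_u\phi_u^\T+\frac\gamma2Q$, where
$$Q=\sum w_{uv}(\phi_v-\phi_u)(\phi_v-\phi_u)^\T,\qquad K=\sum w_{uv}\,\phi_u\wedge\phi_v .$$
Self-loops contribute nothing to $K$, so we discard them. We split $K$ into polygons by rounding along Euler tours, a device used in \cite{ecohen,chu}.

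We maintain a circulation $f^g\ge0$ whose entries are multiples of $2^g$ and satisfy $\sum f^g_{uv}/w_{uv}\le m$. Start with $f^0=w$. The transitions for which $f^g_{uv}/2^g$ is odd form an undirected multigraph with even degrees. Split it into closed trails. Traversing a trail gives a circulation $\sigma$ with entries $\pm1$ on the trail, and we choose the direction so that $\sum\sigma_{uv}/w_{uv}\ge0$. Subtracting all these $2^g\sigma$ from $f^g$ gives a valid $f^{g+1}$.

Since $f^g_{uv}\le mW$, we have $f^g=0$ once $2^g>mW$. By antisymmetry of $\wedge$, it follows that $K=\sum_g2^g\sum_{\cP}K(\cP)$, where $\cP$ ranges over the feature polygons of the trails of step $g$.

Fix $g$. Give the edge $a$ that comes from $(u,v)$ the length $l(a)=2^g/w_{uv}$. Over all trails of this step,
\begin{equation}\label{length}
\sum_al(a)\le m,\qquad2^g\sum_a\frac{aa^\T}{l(a)}\preceq Q .
\end{equation}
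Coarsen these polygons, with unit vertex sizes, until no inner vertex remains. This takes $O(\log(2m))$ rounds and leaves zero area. Give a merged edge the length $l(a+c)=l(a)+l(c)$. Both bounds in \eqref{length} persist, because
$$\frac{(a+c)(a+c)^\T}{l(a)+l(c)}\preceq\frac{aa^\T}{l(a)}+\frac{cc^\T}{l(c)} .$$

The \emph{class} of a triangle is the least $j\ge0$ with $l(a)+l(c)\le2^j$. By \eqref{length}, one round has at most $2m/2^j$ triangles of class $j$, and they satisfy $2^g\sum(aa^\T+cc^\T)\preceq2^jQ$. Let $\Gamma'=O(\log(2m)\log(2mW))$ be the total number of rounds over all $g$. Let $K^j$ be the sum of $2^ga\wedge c$ over all triangles of class $j$. Then $K=\sum_jK^j$, the matrix $K^j$ has at most $2\Gamma'm/2^j$ terms, and $|\gamma K^j|_U\le\Gamma'2^j$ by \eqref{wedge}.

Run Algorithm \ref{alg1} with $\bar N=ms$, $\beta=1$, $\Gamma=\Gamma'+1$, $G=\gamma\sum_{j\ge h}K^j$, and $B^j$ as in \eqref{levels} with $E=0$. Lemma \ref{lem-stage} applies. Every cost in Appendix \ref{appcost} grows by a factor $O(\Gamma^2)$ at most.
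\end{proof}

\section{Conclusion}\label{sec6}

For on-policy trajectory data, the LSTD solution can be computed at essentially the cost of least-squares regression, whatever the discount factor and the conditioning. Over a directed network the work can be shared among the nodes, and a fully asynchronous variant converges at a universal rate per round trip.

Our results count exact arithmetic operations, and we have not tested the algorithms numerically. They do not cover the MSPBE with a Euclidean penalty, or unrelated pairs of feature vectors, for which $A$ can be an arbitrary product $X^\T Y$. It remains open whether the term $sd^2$ can be removed for sparse data, and whether the asynchronous set-up can be made as cheap as that of Theorem \ref{thm1}.

\appendix

\section{Proof of Theorem \ref{thm1}}\label{appA}

\subsection{Preliminaries}

We use the following sparse subspace embedding \cite{nelson}, with the parameters proved in \cite{mcohen}.

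\begin{lemma}[\cite{mcohen}]\label{lem-ose}
For $\delta\in(0,1/2)$, there is a random matrix $\Pi$ with $O(d\log(d/\delta))$ rows and independent columns, each with $O(\log(d/\delta))$ nonzeros, that has the following property. For every fixed matrix $F$ with $d$ columns, with probability at least $1-\delta$,
$$\tfrac23F^\T F\preceq(\Pi F)^\T(\Pi F)\preceq\tfrac43F^\T F .$$
\end{lemma}

By definition $U=F^\T F$, where the rows of $F$ are scaled feature vectors and scaled edges. Each node applies its own columns of $\Pi$ to its own rows, and one sweep sums the results. The root sets $P=\frac32(\Pi F)^\T(\Pi F)$. With probability at least $1-\delta$,
\begin{equation}\label{precond}
U\preceq P\preceq2U .
\end{equation}
The rest of the algorithm is deterministic.

\subsection{One stage halves the error}

\begin{lemma}\label{lem-stage}
Let $P\succ0$ and $A=G+\sum_{j<h}B^j$, where $G,B^1,\dots,B^{h-1}$ are skew-symmetric. Suppose that $x^\T B^0x\ge\frac\beta2\|x\|_P^2$ for all $x$, and that $|B^j|_P\le L_j=\Gamma2^j$ for all $j<h$. Then a stage of Algorithm \ref{alg1} reduces $\|\theta-\theta^*\|_P$ by a factor of at least two.
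\end{lemma}
\begin{proof}
The matrix $H$ is invertible, because its symmetric part is positive definite. The recursion is affine and has $\theta^*$ as a fixed point. After a translation and a change of coordinates, we may therefore assume that $\theta^*=0$, $b=0$ and $P=I$.

For each $j$, divide the steps into $R2^j$ blocks of length $2^{h-j}$. Let $v_j^r$ be the average of $z^k$ over block $r$. Put $v_j^0=v_j^{-1}=\theta$, the input of the stage. If step $k$ lies in block $r_j$ of level $j$, the update reads
$$
Gz^k+\sum_{j<h}\Big[2L_j\big(z^k-v_j^{r_j-1}\big)+B^j\big(2v_j^{r_j-1}-v_j^{r_j-2}\big)\Big]=0 .
$$
Take the inner product with $z^k$ and sum over $k$. The term with $G$ vanishes. Within a block, the average of $\|z^k\|^2$ is at least $\|v_j^r\|^2$. Hence
\begin{equation}\label{sumW}
\sum_{j<h}2^{h-j}\Omega_j\le0,
\end{equation}
where
$$
\Omega_j=\sum_{r=1}^{R2^j}\Big[2L_j\ip{v_j^r-v_j^{r-1}}{v_j^r}+\ip{B^j(2v_j^{r-1}-v_j^{r-2})}{v_j^r}\Big].
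$$

Fix $j$ and drop it from the notation. Let $\bar r=R2^j$ and $\xi^r=v^r-v^{r-1}$, so that $\xi^0=0$. First,
\begin{equation}\label{first}
2L\sum_{r=1}^{\bar r}\ip{\xi^r}{v^r}=L\Big(\|v^{\bar r}\|^2-\|\theta\|^2+\sum_{r=1}^{\bar r}\|\xi^r\|^2\Big).
\end{equation}
Second, $2v^{r-1}-v^{r-2}=v^r-(\xi^r-\xi^{r-1})$, and summation by parts gives
\begin{equation}\label{second}
\begin{aligned}
\sum_{r=1}^{\bar r}\ip{B(\xi^r-\xi^{r-1})}{v^r}
&=\ip{B\xi^{\bar r}}{v^{\bar r}}-\sum_{r=1}^{\bar r-1}\ip{B\xi^r}{\xi^{r+1}}\\
&\le\frac L2\|v^{\bar r}\|^2+L\sum_{r=1}^{\bar r}\|\xi^r\|^2 .
\end{aligned}
\end{equation}
Subtracting \eqref{second} from \eqref{first} yields $\Omega_j\ge\sum_r\ip{B^jv_j^r}{v_j^r}-L_j\|\theta\|^2$.

The last sum is zero for $j\ge1$. The output $\theta^+$ of the stage is the average of $v_0^1,\dots,v_0^R$, so for $j=0$ the sum is at least $\frac\beta2R\|\theta^+\|^2$. Since $2^{h-j}L_j=2^h\Gamma$ for every $j$, inequality \eqref{sumW} gives
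$$\tfrac\beta2R\,\|\theta^+\|^2\le h\Gamma\|\theta\|^2 .$$
The claim follows from $R\ge8\Gamma h/\beta$.
\end{proof}

Assume \eqref{precond}. Assumption \ref{as2}(b) gives $\frac\beta2P\preceq U-\gamma E\preceq P$, and Lemma \ref{lem-coarse}(c) gives $|\gamma K^j|_P\le2^j$. So Lemma \ref{lem-stage} applies with $\Gamma=2$. After $\lceil\log_2(2/\epsilon)\rceil$ stages,
$$\|\theta-\theta^*\|_U\le\|\theta-\theta^*\|_P\le\tfrac\epsilon2\|\theta^*\|_P\le\epsilon\|\theta^*\|_U .$$

\subsection{Operation count}\label{appcost}

The choice of $h$ implies $2^h\le2d$ and $2^hd^2\le2(\bar N+d^2)$.

\emph{Set-up.} Coarsening and forming $b_i$ cost $O(N_i+d)$. Forming $P$ and $H^{-1}$ costs $O((\bar N+d^\omega)\log(d/\delta))$ per node. Summing the outer products in $G_i$ directly costs $O(s2^{-h}N_i+d^2)$. If $2^h\ge s$, this is $O(\bar N+d^2)$. Otherwise $2^h\ge\bar N/d^2$, so $\cP_i^h$ has size at most $d^2$. In sparse storage the direct sum then costs $O(sd^2)$. In dense storage $\cP_i^h$ has at most $d$ inner vertices, and a matrix product gives $G_i$ in $O(d^\omega)$ operations.

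\emph{One stage.} There are $R2^h$ steps, each costing $O(d^2)$ at the root. Level $j$ is refreshed $R2^j+1$ times. By Lemma \ref{lem-coarse}(b), a refresh costs one sweep and $O(2^{-j}\bar N+d^2)$ operations per node. For $j=0$, this includes the product with $U-\gamma E$. The total per node is
$$
O\Big(R2^hd^2+\sum_{j<h}R2^j\big(2^{-j}\bar N+d^2\big)\Big)=O\big(Rh(\bar N+d^2)\big).
$$
A stage uses $O(R2^h)$ sweeps, each with $d$ numbers per message. Since $R=O(h/\beta)$ and $h\le\log_2(2d)$, the theorem follows. \qed

\section{Proof of Theorem \ref{thm2}}

\subsection{Accuracy of the surrogates}

Let $X$ and $Y$ have rows $x_k^\T$ and $y_k^\T$. Let $\Pi$ be a CountSketch matrix whose $k$-th column has the sign $\sigma_k$ in row $\pi(k)$. Then
$$(\Pi X)^\T\Pi Y-X^\T Y=\sum_{k\ne l}\sigma_k\sigma_l\,1_{\{\pi(k)=\pi(l)\}}\,x_ky_l^\T .$$
Terms from different unordered pairs $\{k,l\}$ are uncorrelated. This gives the standard estimate
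\begin{equation}\label{cs}
\mathbb E\big\|(\Pi X)^\T\Pi Y-X^\T Y\big\|_{\mathsf F}^2=\frac1q\sum_{k<l}\|x_ky_l^\T+x_ly_k^\T\|_{\mathsf F}^2\le\frac2q\|X\|_{\mathsf F}^2\|Y\|_{\mathsf F}^2 .
\end{equation}

Put $\Delta_i=\tA_i-A_i$, and apply \eqref{cs} to $X_iU^{-1/2}$ and $Y_iU^{-1/2}$. By Lemma \ref{lem-fac} and $2^h\le2s$, both have squared Frobenius norm at most $4s\operatorname{tr}(U^{-1}U_i)$. These traces sum to $d$. Hence, by \eqref{q},
$$
\mathbb E\sum_i|\Delta_i|_U\le\sqrt{2/q}\cdot4sd\le\beta\delta/3 .
$$
By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{good}
\sum_i|\Delta_i|_U\le\beta/3 .
\end{equation}
This event does not involve the schedule. On it, \eqref{coercive} gives $x^\T\tA x\ge\frac{2\beta}3\|x\|_U^2$, so $\tA$ is invertible.

Since $2^h\ge s$, forming $G_i$ costs $O(N_i+d^2)$. The rest of \eqref{surrogate} and the inversion cost $O(N_i+qd^2)$. An update is one pass over the local data and at most two products with a $d\times d$ matrix. This proves the stated costs.

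\subsection{Contraction under arbitrary delays}

Each node occurs exactly once in the tree sum. Therefore
$$\tA\theta^k=b+\sum_i\Delta_i\theta^{\tau_i(k)},\qquad\tA\theta^*=b+\sum_i\Delta_i\theta^* .$$
Subtract these equations, take the inner product with $\theta^k-\theta^*$, and use \eqref{good}. This gives
\begin{equation}\label{half}
\|\theta^k-\theta^*\|_U\le\tfrac12\max_i\|\theta^{\tau_i(k)}-\theta^*\|_U .
\end{equation}

We conclude with the usual argument for asynchronous contractions \cite{bertsekas}. By \eqref{half} and induction on $k$, every error is at most $\|\theta^*\|_U$. This is the claim for $e=0$. A node never replaces a message by an older one, so $\tau_i(k)$ is nondecreasing in $k$. Thus $k\ge k_{e+1}$ implies $\tau_i(k)\ge k_e$ for all $i$, and \eqref{half} carries the claim from $e$ to $e+1$.

Now let Assumption \ref{as1}(b) hold, and consider consecutive intervals of length $T$ after the creation of $\theta^{k_e}$. After $D$ intervals, every node holds a stamp of at least $k_e$. By induction on $g$, a node whose subtree has height $g$ computes in interval $D+1+g$ a vector $y_i$ that uses only such stamps. The tree has height at most $D$, so a round trip takes time at most $(2D+1)T$. At time $t$, every node therefore holds a stamp of at least $k_e$ for some $e\ge t/((2D+1)T)-2$. This gives the last bound. \qed

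\end{document}
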